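\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\re}{Re}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Phase retrieval over compact groups]{The global landscape of phase retrieval over compact groups with a random linear prior}
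\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The second moment of a signal under the action of a compact group is a list of Gram matrices. Recovering the signal from this list is the form that phase retrieval takes in multi-reference alignment and cryo-electron microscopy. We study signals in a known, uniformly random subspace of dimension $n$. The action determines an effective number of measurements $m$, and recovery is impossible if $n>2m$. We prove that if $m\ge Cn$, then with high probability a matrix version of the perturbed amplitude loss has no spurious local minimizers, simultaneously for all signals in the subspace. The loss is taken on the sphere, and its smoothing parameter is a large absolute constant. Gradient descent from a random initial guess reaches accuracy $\epsilon$ in $O(\log(n/\epsilon))$ steps and is stable under small errors in the data. The constants do not depend on the group, the number of Gram matrices or their sizes. In particular the data may consist of a single large Gram matrix.
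\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
In classical phase retrieval one observes $y_j=|\ip{a_j}{x}|$ for $j=1,\dots,m$. In other words, a vector is known to lie in a given subspace, and each of its coordinates is known up to a phase. In several imaging problems the coordinates are matrices and the missing phases are unitary matrices.

Let $\K$ be $\R$ or $\C$. Let a compact group $\cG$ act by linear isometries on an inner product space $V$ over $\K$, of real dimension $p$. The isotypic decomposition is an isometry
\[
V\cong\bigoplus_\ell \F_\ell^{N_\ell\times R_\ell},\qquad z=(Z_\ell)_\ell ,
\]
under which $\cG$ multiplies each block on the left by a unitary matrix. Here $\F_\ell\in\{\R,\C,\mathbb H\}$ if $\K=\R$, and $\F_\ell=\C$ if $\K=\C$. Put $d_\ell=\dim_\R\F_\ell$. The $\ell$-th irreducible representation has real dimension $\nu_\ell=d_\ell N_\ell$ and multiplicity $R_\ell$. By Schur's lemma, the second moment $\int_{\cG}(gz)(gz)^*\,dg$ carries the same information as the Gram matrices
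\begin{equation}\label{eq:gram}
G_\ell=Z_\ell^*Z_\ell .
\end{equation}
Phase retrieval over compact groups, as formulated by Bendory and Edidin \cite{BE24,BE25}, asks for $z$ given \eqref{eq:gram} and a prior. We consider a linear prior: $z$ lies in a known subspace $\cL\subset V$ of dimension $n$ over $\K$. The aim is to find $z$ up to a unimodular scalar in $\K$.

Define the \emph{effective number of measurements} by
\begin{equation}\label{eq:m}
m=\sum_\ell m_\ell,\qquad m_\ell=R_\ell\min(\nu_\ell,R_\ell).
\end{equation}
The matrix $G_\ell$ depends on $\nu_\ell R_\ell$ real parameters and lies in a space of dimension at most $2R_\ell^2$. So the second moments form a semialgebraic set of dimension at most $2m$. If $n>2m$, then almost every signal in $\cL$ shares its second moment with a continuum of inequivalent signals, whatever $\cL$ is.

The following examples show the range of the problem.
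\begin{enumerate}
\item Sign changes on $\R^m$ and phase changes on $\C^m$ give classical phase retrieval.
\item Cyclic shifts on $\R^p$ give recovery from the power spectrum, with $m=\lfloor p/2\rfloor+1$.
\item Let $SO(3)$ act on functions with $R$ radial shells and spherical harmonics of degree $\ell\le L$, so that $\nu_\ell=2\ell+1$ and $R_\ell=R$. Kam \cite{Kam} showed that the autocorrelation of cryo-electron microscopy (cryo-EM) images with uniform viewing directions yields the matrices \eqref{eq:gram}. If $R\ge 2L+1$, then $m=p=R(L+1)^2$.
\item The action of $U(N)$ on $\C^{N\times R}$ has one block. The task is to recover a bipartite pure state from one reduced density matrix.
\end{enumerate}

\subsection{Prior arts and connections}
For Gaussian phase retrieval, convex programming succeeds with $m\ge Cn$ measurements \cite{CL}. Sun, Qu and Wright \cite{SQW} showed that the quartic intensity loss has no spurious local minimizers when $m\ge Cn\log^3n$. Li, Cai and Wei \cite{LCW} reached $m\ge Cn$ by modifying the loss. Our starting point is the work of Cai, Huang, Li and Wang \cite{CHLW}, who obtained the same order in the real case for two perturbed amplitude models. The second of these is
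\begin{equation}\label{eq:pam2}
\frac1m\sum_{j=1}^m\Big(\sqrt{\beta\|u\|_2^2+y_j^2+\ip{a_j}{u}^2}-\sqrt{\beta\|u\|_2^2+2y_j^2}\Big)^2 .
\end{equation}
Random initialization is analyzed in \cite{CCFM,CSX}, and overparameterized landscapes for coded diffraction patterns in \cite{CJWX}. A convex method for norms of random projections, which corresponds to $R_\ell=1$, is given in \cite{BaE}. In all these works the individual measurements are scalars.

For general compact groups the theory concerns uniqueness and stability. Bendory, Dym, Edidin and Suresh \cite{BDES} proved that the second moment is injective, up to a global sign, on a generic semialgebraic prior whose dimension is below a threshold of order $m$. Amir, Bendory, Dym and Edidin \cite{ABDE} proved bi-Lipschitz stability for generic linear, sparse and ReLU priors. Projection algorithms are proposed in \cite{BE25} without a recovery guarantee. In cryo-EM there are also methods that use a homologous structure \cite{BZS} or a model with few point masses \cite{BKKMS}.

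For a linear prior one can treat $zz^*$ as the unknown of a linear system, but this needs $n^2\lesssim\sum_\ell R_\ell^2$. In the third example with $R\asymp L$, it handles at most about $L^{3/2}$ unknowns, while uniqueness holds for about $L^3$. This leaves the following question.

\smallskip
\emph{Can phase retrieval over a compact group be solved efficiently, and from a random initial guess, when the dimension of the prior is proportional to $m$?}
\smallskip

The proofs in \cite{CHLW} apply Bernstein's inequality to $m$ independent scalar terms. Here there may be far fewer blocks than unknowns, or only one block, and the matrices in a block do not commute.

\subsection{Our contributions}
We answer the question affirmatively for a uniformly random subspace $\cL$. Exact data determine $\|z\|_2^2=\sum_\ell\tr G_\ell$, so we rescale to $\|z\|_2^2=p$. With noisy data we assume that this norm is known. Choose a linear map $U:\K^n\to V$ with range $\cL$ and $U^*U=pI$. Then $z=Ux$ for a point $x$ of the unit sphere $\Sph\subset\K^n$. Write $U_\ell u$ for the $\ell$-th block of $Uu$, and put
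\[
H_\ell(u)=(U_\ell u)^*(U_\ell u),\qquad M_\ell=\max(\nu_\ell,R_\ell),\qquad
\kappa=\sum_\ell\frac{\nu_\ell R_\ell\,(d_\ell(R_\ell-1)+2)}{M_\ell}.
\]
Thus $G_\ell=H_\ell(x)$, $m_\ell=\nu_\ell R_\ell^2/M_\ell$ and $m\le\kappa\le4m$. Given positive semidefinite estimates $\widehat G_\ell$ of the $G_\ell$, we minimize over $u\in\Sph$ the loss
\begin{equation}\label{eq:loss}
f(u)=\frac{2\beta}{\kappa}\sum_\ell\Big\|\big(\beta M_\ell I+\widehat G_\ell+H_\ell(u)\big)^{1/2}-\big(\beta M_\ell I+2\widehat G_\ell\big)^{1/2}\Big\|_F^2 .
\end{equation}
For real scalar blocks this is a multiple of \eqref{eq:pam2} on the sphere.

\begin{theorem}[Informal]
Let $\beta$ be a large absolute constant, let $\cL$ be uniformly random, and let the data be exact. If $m\ge Cn$, then with probability at least $1-Ce^{-cm}$ the following holds for all $x\in\Sph$. The only local minimizers of \eqref{eq:loss} are the unimodular multiples of $x$, and every other critical point has a direction of negative curvature.
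\end{theorem}

\begin{theorem}[Informal]
On the same event, gradient descent on $\Sph$ from an independent uniform initial guess recovers $x$, up to a unimodular factor, to accuracy $\epsilon$ in $O(\log(n/(\gamma\epsilon)))$ steps with probability at least $1-\gamma$. A small error in the data changes the answer by a proportional amount.
\end{theorem}

The constants are the same for every group and every representation, and the condition $m\ge Cn$ is optimal up to the value of $C$. To our knowledge this is the first efficient recovery guarantee at this dimension for matrix blocks of growing size. In the cryo-EM example with $R\ge2L+1$, the dimension of the random prior may be a fixed fraction of the total number of coefficients.

We give two applications, again for priors in random position. One is a quantitative version of the stability theorem of \cite{ABDE} for unions of subspaces. The other is an efficient algorithm for multi-reference alignment over any compact group that uses $O((\sigma^2+\sigma^4)/\epsilon^2)$ samples at noise level $\sigma$.

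All these results come from one estimate: $f$ is uniformly close, together with its first two derivatives, to the function $1-|x^*u|^2$. It depends on a particular feature of \eqref{eq:pam2}, namely that the data also appear under the first square root. Because the square root is operator monotone, this bounds the matrix that multiplies the second-order terms in the Hessian, however large the blocks are; see \eqref{eq:damp}.

\begin{remark}
We need $\beta$ to be large, whereas the scalar theorem in \cite{CHLW} allows every $\beta>0$ and does not restrict to the sphere. We do not optimize the constants, and we make no claim for deterministic priors.
\end{remark}

\subsection{Organization}
Section \ref{S:land} describes the landscape of \eqref{eq:loss}. Section \ref{S:gd} treats gradient descent, and Section \ref{S:app} contains the applications. The probabilistic estimates are proved in the Appendix.

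\subsection{Notations}
The letters $c,C$ denote positive absolute constants, and $X\lesssim Y$ or $X=O(Y)$ means $|X|\le CY$. No constant depends on $\beta$. For vectors, $\dist(u,x)=\min\|u-\zeta x\|_2$ over $\zeta\in\K$ with $|\zeta|=1$. For matrices, $\ip XY=\re\tr X^*Y$ and $|X|=(X^*X)^{1/2}$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A standard Gaussian has independent $\mathcal N(0,1)$ real coordinates.

We use the Araki--Yamagami inequality \cite{AY},
\begin{equation}\label{eq:AY}
\big\||X|-|Y|\big\|_F\le\sqrt2\,\|X-Y\|_F .
\end{equation}
For Hermitian $S,P\succeq sI$ with $s>0$, let $L_S(X)=SX+XS$. Passing to eigenbases, and using $S^2-P^2=S(S-P)+(S-P)P$, gives
\begin{equation}\label{eq:syl}
\|S-P\|_F\le\frac{\|S^2-P^2\|_F}{2s},\qquad
\|L_S^{-1}X\|_F\le\frac{\|X\|_F}{2s},\qquad
\|L_S^{-1}(SX)\|_F\le\|X\|_F .
\end{equation}
The map $L_S^{-1}X=\int_0^\infty e^{-tS}Xe^{-tS}dt$ is self-adjoint, commutes with taking adjoints, and preserves the semidefinite order. These facts hold over $\mathbb H$ too. Indeed, the standard real representation of a quaternionic matrix preserves products, adjoints and operator norms, and multiplies $\re\tr$ by $4$.

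\section{Perturbed amplitude model for Gram matrices}\label{S:land}

We measure the error in the data by
\[
\eta^2=\frac1m\sum_\ell\frac{\|\widehat G_\ell-G_\ell\|_F^2}{M_\ell},
\]
and we write $\theta(u)=\arccos|x^*u|\in[0,\pi/2]$. The loss $f$ is smooth and invariant under unimodular scalars. Its gradient and Hessian are taken on $\Sph$.

\begin{theorem}\label{thm:main}
There are absolute constants $\beta_0$ and $C$ with the following property. Let $\beta\ge\beta_0$, $n\ge3$ and $m\ge\beta^3n$, and let $\cL$ be uniformly distributed among the $n$-dimensional subspaces of $V$. There is an event $\cE$ of probability at least $1-C\exp(-m/\beta^3)$ on which the following hold, for all $x\in\Sph$ and all positive semidefinite data with $\eta\le1/\beta$.
\begin{enumerate}
\item If $\theta(u)\ge\pi/3$, then $\Hess f(u)[v,v]\le-\frac12$ for some unit tangent vector $v$.
\item If $\pi/6\le\theta(u)\le\pi/3$, then $\|\grad f(u)\|_2\ge\frac12$.
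\item If $\theta(u)\le\pi/6$, then $\Hess f(u)[v,v]\ge\frac12$ for all unit $v$ with $u^*v=0$. Every critical point in this region satisfies $\dist(u,x)\le C\eta$.
\end{enumerate}
In particular, for exact data the local minimizers of $f$ are precisely the unimodular multiples of $x$, and all other critical points have a direction of negative curvature.
\end{theorem}

\begin{remark}
The quartic loss $\sum_\ell\|H_\ell(u)-G_\ell\|_F^2/M_\ell$ has mean $O(m)$, but it need not be uniformly close to its mean. Take one real $N\times N$ block, so that $m=N^2$. Aligning $u$ with one entry of the block gives $\|U_1u\|\gtrsim\sqrt n$. For a typical $x$ and $n\gg m^{3/4}$, the quartic loss at this $u$ is then $\gtrsim n^2/N\gg m$. The proof must therefore deal with large singular values.
\end{remark}

Throughout we keep the hypotheses of Theorem \ref{thm:main} and set $K=\beta^{1/8}$.

\subsection{The truncated Gram map is nearly an isometry}
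A second derivative of $f$ involves three vectors: the signal, a point and a direction. We therefore consider triples $W=(X_1,X_2,X_3)\in V^3$. Place their $\ell$-th blocks side by side to form $W_\ell\in\F_\ell^{N_\ell\times3R_\ell}$. Define
\[
w_\ell=\begin{cases}\sqrt{\nu_\ell},&\nu_\ell\ge R_\ell,\\ 0,&\nu_\ell<R_\ell,\end{cases}
\qquad E_\ell=|W_\ell|-w_\ell I .
\]
The shift by $w_\ell$ is needed for tall blocks, whose dimension is much larger than $m_\ell$. Let $E_\ell^\circ$ be obtained from $E_\ell$ by clipping its eigenvalues to $[-K\sqrt{M_\ell},K\sqrt{M_\ell}]$, and put
\[
\Gamma_\ell^\circ=M_\ell^{-1/2}\big((w_\ell I+E_\ell^\circ)^2-w_\ell^2I\big).
\]

Let $\Gamma$ be a Hermitian $3R\times3R$ matrix with $R\times R$ blocks $\Gamma_{ij}$. For Hermitian $Q\in\K^{3\times3}$ write $\Gamma[Q]=\sum_{i,j}Q_{ji}\Gamma_{ij}$. If $u\in\K^3$ and $J_u=u\otimes I_R$, then $\Gamma[uu^*]=J_u^*\Gamma J_u$. It follows that $\Gamma\mapsto\Gamma[Q]$ increases each of our three matrix norms by a factor of at most $\|Q\|_*$. Also, $I[Q]=0$ when $\tr Q=0$.

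A \emph{frame} is a matrix $F\in\K^{n\times3}$ with $F^*F=I$. The columns of $UF$ form a triple.

\begin{lemma}\label{lem:rip}
With probability at least $1-C\exp(-m/\beta^3)$, the following hold for the triple $W=UF$ of every frame $F$:
\begin{equation}\label{eq:size}
\sum_\ell\|E_\ell\|_F^2\lesssim m,\qquad \sum_\ell\|E_\ell-E_\ell^\circ\|_F^2\lesssim\frac m{\beta^2},
\end{equation}
and, for all traceless Hermitian $Q_1,Q_2$,
\begin{equation}\label{eq:rip}
\Big|\sum_\ell\ip{\Gamma_\ell^\circ[Q_1]}{\Gamma_\ell^\circ[Q_2]}-\kappa\ip{Q_1}{Q_2}\Big|\lesssim\frac m\beta\,\|Q_1\|_F\|Q_2\|_F .
\end{equation}
\end{lemma}

The proof is in the Appendix. We take $\cE$ to be the event of this lemma. The rest of this section is deterministic.

\subsection{The effect of large singular values}
Fix one block and rescale it so that $M_\ell=1$. Let $0\le w\le1$, and let $E,E^\circ$ be Hermitian $3R\times3R$ matrices with $\|E^\circ\|\le K$. No bound on $\|E\|$ is assumed. Put
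\[
W=wI+E,\qquad W^\circ=wI+E^\circ,\qquad\Gamma^\circ=(W^\circ)^2-w^2I.
\]
Let $x,u,v\in\K^3$ be unit vectors with $\re u^*v=0$. Define $u_s=u\cos s+v\sin s$ and $Q(s)=u_su_s^*-xx^*$, which is traceless. Let $G=W^2[xx^*]$ and $H(s)=W^2[u_su_s^*]$. For a matrix $\widehat G\succeq0$ set
\[
S(s)=(\beta I+\widehat G+H(s))^{1/2},\qquad P=(\beta I+2\widehat G)^{1/2},\qquad T(s)=\Gamma^\circ[Q(s)] .
\]
Primes denote derivatives in $s$, and all quantities are evaluated at $s=0$.

\begin{lemma}\label{lem:block}
Let $a=\|E^\circ\|_F$, $\Delta=\|E-E^\circ\|_F+\|\widehat G-G\|_F$ and $\omega=\sqrt\beta\,\Delta+K^3a/\beta$. Then
\begin{equation}\label{eq:Sp}
\|2\sqrt\beta\,S'-T'\|_F\lesssim\omega,
\end{equation}
and for $j=0,1,2$,
\begin{equation}\label{eq:block}
\Big|\frac{d^j}{ds^j}\Big(4\beta\|S-P\|_F^2-\|T\|_F^2\Big)\Big|\lesssim\omega(Ka+\omega).
\end{equation}
\end{lemma}

\begin{proof}
We use $1\le K^2\le\beta$ repeatedly. The matrices $Q,Q',Q''$ have nuclear norm at most $4$, and $\Gamma^\circ=2wE^\circ+(E^\circ)^2$. Hence
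\begin{equation}\label{eq:T}
\|X\|\lesssim K^2,\qquad\|X\|_F\lesssim Ka\qquad\text{for }X\in\{T,T',T''\}.
\end{equation}
Let $Y=WJ_x$, $Z=WJ_u$ and $B=WJ_v$, so that $G=Y^*Y$, $H=Z^*Z$ and $H'=Z^*B+B^*Z$. Define $Y^\circ,Z^\circ,B^\circ,S^\circ,P^\circ$ in the same way from $W^\circ$, with $(Y^\circ)^*Y^\circ$ in place of $\widehat G$.

\emph{Step 1: the residual.}
By \eqref{eq:syl}, replacing $\widehat G$ by $G$ changes $S$ and $P$ by $O(\Delta)$ in Frobenius norm. After this replacement, $S$ is the absolute value of the matrix obtained by stacking $\sqrt\beta I$, $Y$ and $Z$. The same holds for $P$ with $Y$ in place of $Z$. So \eqref{eq:AY} and $\|W^\circ\|\le2K$ give
\begin{equation}\label{eq:SS}
\|S-S^\circ\|_F+\|P-P^\circ\|_F\lesssim\Delta,\qquad
\|S^\circ-\sqrt\beta I\|+\|P^\circ-\sqrt\beta I\|\lesssim K^2/\sqrt\beta .
\end{equation}
Since $(S^\circ)^2-(P^\circ)^2=T$, we have $\|S^\circ-P^\circ\|_F\lesssim Ka/\sqrt\beta$ and
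\[
T-2\sqrt\beta(S^\circ-P^\circ)=(S^\circ-\sqrt\beta I)(S^\circ-P^\circ)+(S^\circ-P^\circ)(P^\circ-\sqrt\beta I).
\]
The right side has Frobenius norm $O(K^3a/\beta)$. Therefore
\begin{equation}\label{eq:res}
\|2\sqrt\beta(S-P)-T\|_F\lesssim\omega .
\end{equation}

\emph{Step 2: the first derivative.}
For $X\in\{T,T'\}$ we have
\[
X-2\sqrt\beta L_S^{-1}X=L_S^{-1}\big((S-\sqrt\beta I)X+X(S-\sqrt\beta I)\big).
\]
Write $S-\sqrt\beta I=(S-S^\circ)+(S^\circ-\sqrt\beta I)$. By \eqref{eq:syl}, \eqref{eq:T} and \eqref{eq:SS},
\begin{equation}\label{eq:Linv}
\|X-2\sqrt\beta L_S^{-1}X\|_F\lesssim\frac1{\sqrt\beta}\Big(K^2\Delta+\frac{K^3a}{\sqrt\beta}\Big)\le\omega .
\end{equation}
Differentiating $S^2$ gives $S'=L_S^{-1}H'$. Since $\tr Q'=0$, the matrix $H'-T'$ is the sum of
\[
Z^*(B-B^\circ)+(Z-Z^\circ)^*B^\circ
\]
and its adjoint. As $Z^*Z\preceq S^2$, we can write $Z^*=SO$ with $\|O\|\le1$. The last two bounds in \eqref{eq:syl} now give
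\[
\|L_S^{-1}(H'-T')\|_F\lesssim\Delta+K\Delta/\sqrt\beta\lesssim\Delta .
\]
Together with \eqref{eq:Linv} this proves \eqref{eq:Sp}. The cases $j=0,1$ of \eqref{eq:block} follow from \eqref{eq:Sp}, \eqref{eq:T} and \eqref{eq:res}.

\emph{Step 3: the second derivative.}
Put $\Lambda=L_S^{-1}(S-P)$. Since $S''=L_S^{-1}(H''-2(S')^2)$,
\begin{equation}\label{eq:second}
\big(4\beta\|S-P\|_F^2\big)''=2\|2\sqrt\beta S'\|_F^2+2\ip{4\beta\Lambda}{H''}-4\ip{\Lambda}{(2\sqrt\beta S')^2}.
\end{equation}
We need two bounds on $\Lambda$. First, \eqref{eq:res} and \eqref{eq:Linv} give
\begin{equation}\label{eq:Lam}
\|4\beta\Lambda-T\|_F\lesssim\omega,\qquad\text{and hence}\qquad\|\Lambda\|_F\lesssim(Ka+\omega)/\beta .
\end{equation}
Second, $P^2\preceq2S^2$, so $0\preceq P\preceq\sqrt2S$ by operator monotonicity of the square root. Thus $-S\preceq S-P\preceq S$. Since $L_S^{-1}$ preserves order and $L_S^{-1}S=I/2$,
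\begin{equation}\label{eq:damp}
\|\Lambda\|\le\tfrac12 .
\end{equation}

By \eqref{eq:Sp}, the first term of \eqref{eq:second} is $2\|T'\|_F^2+O(\omega(Ka+\omega))$.

For the second term let $D=E-E^\circ$. Since $\tr Q''=0$,
\[
H''=T''+(W^\circ D+DW^\circ)[Q'']+D^2[Q''] .
\]
The middle summand has Frobenius norm $O(K\Delta)=O(\omega)$, and the last has nuclear norm $O(\Delta^2)$. Use \eqref{eq:Lam} for the first two summands and \eqref{eq:damp} for the last. As $\beta\Delta^2\le\omega^2$, we obtain
\[
\ip{4\beta\Lambda}{H''}=\ip T{T''}+O(\omega(Ka+\omega)).
\]

For the third term write $2\sqrt\beta S'=T'+X$, where $X$ is Hermitian and $\|X\|_F\lesssim\omega$. The matrix $(T')^2+T'X+XT'$ has Frobenius norm $O(K^2(Ka+\omega))$, and $\|X^2\|_*\lesssim\omega^2$. By \eqref{eq:Lam} and \eqref{eq:damp},
\[
|\ip\Lambda{(2\sqrt\beta S')^2}|\lesssim\frac{K^2}\beta(Ka+\omega)^2+\omega^2\lesssim\omega(Ka+\omega),
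\]
because $K^2(Ka+\omega)/\beta\le2\omega$. Finally $(\|T\|_F^2)''=2\|T'\|_F^2+2\ip T{T''}$, which proves the case $j=2$.
\end{proof}

\subsection{Comparison with the limiting profile}
Let $f_\infty(u)=1-|x^*u|^2$.

\begin{theorem}\label{thm:C2}
On $\cE$ the following hold for all $x\in\Sph$ and all positive semidefinite data with $\eta\le1/\beta$. Along every unit speed great circle $u_s$ of $\Sph$,
\begin{equation}\label{eq:C2}
\Big|\frac{d^j}{ds^j}(f-f_\infty)(u_s)\Big|\le C\beta^{-3/8},\qquad j=0,1,2 .
\end{equation}
Moreover $f(x)\le\eta^2$ and $\|\grad f(x)\|_2\lesssim\eta$.
\end{theorem}

\begin{proof}
It suffices to treat $s=0$. Write $u_s=u\cos s+v\sin s$. Choose a frame $F$ whose range contains $x,u,v$, and identify these vectors with their coordinates in $\K^3$. For $W=UF$ we have $H_\ell(u_s)=|W_\ell|^2[u_su_s^*]$ and $G_\ell=|W_\ell|^2[xx^*]$.

Apply Lemma \ref{lem:block} to $w_\ell,E_\ell,E_\ell^\circ$ divided by $\sqrt{M_\ell}$ and to $\widehat G_\ell/M_\ell$, and then scale back. Let $S_\ell,P_\ell$ be the two square roots in \eqref{eq:loss}, and let $T_\ell=\Gamma_\ell^\circ[Q]$. These satisfy \eqref{eq:Sp} and \eqref{eq:block} with
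\[
a_\ell=\|E_\ell^\circ\|_F,\qquad
\omega_\ell=\sqrt\beta\Big(\|E_\ell-E_\ell^\circ\|_F+\frac{\|\widehat G_\ell-G_\ell\|_F}{\sqrt{M_\ell}}\Big)+\frac{K^3a_\ell}\beta .
\]
By \eqref{eq:size}, $\eta\le1/\beta$ and $K^6\le\beta$, we have $\sum a_\ell^2\lesssim m$ and $\sum\omega_\ell^2\lesssim m/\beta$. Sum \eqref{eq:block} over $\ell$ and use the Cauchy--Schwarz inequality. This gives
\[
\frac{d^j}{ds^j}\Big(2\kappa f(u_s)-\sum_\ell\|T_\ell\|_F^2\Big)=O\big(Km/\sqrt\beta\big)=O(m\beta^{-3/8}).
\]
By \eqref{eq:rip}, the derivatives of order $0,1,2$ of $\sum\|T_\ell\|_F^2$ are within $O(m/\beta)$ of those of $\kappa\|Q(s)\|_F^2=2\kappa f_\infty(u_s)$. Since $\kappa\ge m$, this proves \eqref{eq:C2}.

Now let $u=x$. Then $S_\ell^2-P_\ell^2=G_\ell-\widehat G_\ell$, so \eqref{eq:syl} gives $\sum4\beta\|S_\ell-P_\ell\|_F^2\le\eta^2m$. Hence $f(x)\le\eta^2$. By \eqref{eq:Sp} and \eqref{eq:rip}, $\sum4\beta\|S_\ell'\|_F^2\lesssim m$. The derivative of $f$ in the direction $v$ equals $\kappa^{-1}\sum4\beta\ip{S_\ell-P_\ell}{S_\ell'}$, and is therefore $O(\eta)$.
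\end{proof}

From now on $\beta_0$ is so large that the right side of \eqref{eq:C2} is at most $\delta=1/40$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\theta=\theta(u)$. After multiplying $x$ by a unimodular scalar, we can write $u=x\cos\theta+y\sin\theta$ with $y\in\Sph$ and $x^*y=0$. Put $g(s)=f(x\cos s+y\sin s)$. By Theorem \ref{thm:C2},
\begin{equation}\label{eq:g}
|g'(s)-\sin2s|\le\delta,\qquad|g''(s)-2\cos2s|\le\delta,\qquad|g'(0)|\lesssim\eta .
\end{equation}
We treat the three regimes in turn.
\begin{enumerate}
\item If $\theta\ge\pi/3$, then $g''(\theta)\le-1+\delta$.
\item If $\pi/6\le\theta\le\pi/3$, then $g'(\theta)\ge\sqrt3/2-\delta$.
\item Let $\theta\le\pi/6$, and let $v$ be a unit vector with $u^*v=0$. Then $|x^*v|\le\sin\theta$, so
\[
\Hess f(u)[v,v]\ge2|x^*u|^2-2|x^*v|^2-\delta\ge1-\delta .
\]
Also $g''\ge1/2$ on $[0,\pi/6]$, so $g'(\theta)\ge\theta/2-C\eta$. At a critical point this forces $\dist(u,x)\le\theta\le2C\eta$.
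\end{enumerate}
For exact data, $f\ge0$ and $f$ vanishes at the unimodular multiples of $x$. This gives the last assertion.
\end{proof}

\section{Gradient descent with a random initial guess}\label{S:gd}

We use the iteration
\begin{equation}\label{eq:gd}
u_{k+1}=\frac{u_k-\mu_k\grad f(u_k)}{\|u_k-\mu_k\grad f(u_k)\|_2},\qquad\mu_k=\frac1{4-2f(u_k)} .
\end{equation}
With $\Lambda_\ell=L_{S_\ell}^{-1}(S_\ell-P_\ell)$, the gradient is the tangential part of $\frac{8\beta}\kappa U^*\big((U_\ell u)\Lambda_\ell\big)_\ell$. One step therefore needs a product with $U$ and one with $U^*$. It also needs, for each block, one $R_\ell\times R_\ell$ eigendecomposition and a few matrix products.

\begin{theorem}\label{thm:gd}
Under the hypotheses of Theorem \ref{thm:main}, fix $\cL$ in $\cE$, a signal $x\in\Sph$, and positive semidefinite data with $\eta\le1/\beta$. Let $u_0$ be uniform on $\Sph$ and let $\epsilon,\gamma\in(0,1)$. With probability at least $1-\gamma$,
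\[
\dist(u_k,x)\le\epsilon+C\eta\qquad\text{for all}\quad k\ge2+\log\frac{4n}{\gamma^2\epsilon^2}.
\]
\end{theorem}

The initial correlation $|x^*u_0|$ is of order $n^{-1/2}$, which may be far below the error in \eqref{eq:C2}. So we compare pairs of trajectories, using the invariant cone argument of stable manifold theory \cite{KH}.

\begin{proof}
\emph{Step 1: a perturbed power method.}
Let $e=f-f_\infty$ and $\tilde e(u)=\|u\|_2^2\,e(u/\|u\|_2)$. Define $\rho=\frac12\nabla\tilde e$ on $\K^n\setminus\{0\}$, and $\rho(0)=0$. In the polar basis of any real plane through the origin, the Hessian of $\tilde e$ is
\[
\begin{pmatrix}2e&e'\\e'&2e+e''\end{pmatrix},
\]
where primes are derivatives along the unit circle of the plane. By \eqref{eq:C2} its norm is at most $4\delta$. Hence $\rho$ is $\frac1{20}$-Lipschitz on $\K^n$. It satisfies $\rho(\alpha u)=\alpha\rho(u)$ for all $\alpha\in\K$. Moreover $\rho(x)=f(x)x+\frac12\grad f(x)$, so $\eta_1:=\|\rho(x)\|_2\lesssim\eta$.

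Set $\Phi(u)=u+xx^*u-\rho(u)$. This map is homogeneous and vanishes only at $0$. For $u\in\Sph$ it equals $(2-f(u))u-\frac12\grad f(u)$, and $f\le1+\delta$. So $u_k$ is the normalization of $\Phi^k(u_0)$.

For $h\in\K^n$ write $h_\parallel=|x^*h|$ and $h_\perp=\|h-xx^*h\|_2$. Let $\mathcal C=\{h:h_\perp\le h_\parallel\}$. The Lipschitz bound on $\rho$ has two consequences.
\begin{enumerate}
\item[(a)] If $h=u-\tilde u\in\mathcal C$, then $h^+=\Phi(u)-\Phi(\tilde u)$ satisfies $h^+_\parallel\ge1.9h_\parallel$ and $h^+_\perp\le1.1h_\parallel$. In particular $h^+\in\mathcal C$. Taking $\tilde u=0$ shows that $\Phi(\mathcal C)\subset\mathcal C$.
\item[(b)] If $u\notin\mathcal C$, then $\Phi(u)_\perp\le1.1u_\perp$.
\end{enumerate}

\emph{Step 2: entering the cone.}
By homogeneity we may start from a standard Gaussian vector $\alpha x+y$ with $x^*y=0$. Condition on $y$, and call $\alpha$ bad if $\Phi^k(\alpha x+y)\notin\mathcal C$. For a bad $\alpha$ all earlier iterates are also outside $\mathcal C$. By (b),
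\[
\Phi^k(\alpha x+y)_\parallel<\Phi^k(\alpha x+y)_\perp\le1.1^k\|y\|_2 .
\]
If $\alpha$ and $\tilde\alpha$ are both bad, then (a) gives $1.9^k|\alpha-\tilde\alpha|\le2\cdot1.1^k\|y\|_2$. So the real parts of the bad values lie in an interval of length $2\cdot0.6^k\|y\|_2$. Since $\E\|y\|_2\le\sqrt{2n}$,
\[
\mathbb P(u_k\notin\mathcal C)\le2\sqrt n\cdot0.6^k .
\]
As $0.6<e^{-1/2}$, this is at most $\gamma$ for $k=\lceil2\log(2\sqrt n/\gamma)\rceil$.

\emph{Step 3: contraction in the cone.}
For $0\ne u\in\mathcal C$ let $\tau(u)=u_\perp/u_\parallel\le1$. Comparing $u$ with $xx^*u$ gives $\|\rho(u)\|_2\le u_\perp/20+\eta_1u_\parallel$. Together with (a), this yields
\[
\tau(\Phi(u))\le\frac{1.05\,\tau(u)+\eta_1}{1.9}\le0.6\,\tau(u)+\eta_1 .
\]
After at least $\lceil2\log(1/\epsilon)\rceil$ further steps we have $\tau\le\epsilon+2.5\eta_1$. On the sphere $\dist(u,x)\le\tan\theta(u)=\tau(u)$, which completes the proof.
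\end{proof}

\section{Stability and multi-reference alignment}\label{S:app}

In this section $\beta=\beta_0$.

\subsection{Stability of the inverse map}
The Procrustes distance between $z,\tilde z\in V$ is given by
\[
\dist_P(z,\tilde z)^2=\sum_\ell\min_{O_\ell}\|Z_\ell-O_\ell\tilde Z_\ell\|_F^2,
\]
where $O_\ell$ ranges over the unitary matrices over $\F_\ell$. It depends only on the two second moments. The next statement covers sparse signals in a random orthonormal basis, among other priors. It concerns stability only and gives no algorithm for a union of subspaces.

\begin{corollary}
Let $\mathcal K$ be the image of a fixed union of $q$ subspaces, each of dimension at most $n$, under a Haar distributed $\K$-linear isometry of $V$. If $m\ge C(n+\log q)$, then with probability at least $1-e^{-cm}$,
\[
c\sqrt{m/p}\,\dist(z,\tilde z)\le\dist_P(z,\tilde z)\le\dist(z,\tilde z)\qquad\text{for all }z,\tilde z\in\mathcal K .
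\]
\end{corollary}

In the cryo-EM example with $R\ge2L+1$ we have $m=p$, so the distortion is bounded by an absolute constant.

\begin{proof}
The upper bound is immediate. Before applying the isometry, enclose each pair of subspaces in a subspace of dimension $3n$. By a union bound, $\cE$ holds for the images of all of these with the stated probability.

Work in one such image. Let $z=Uu$ and $\tilde z=Ux$ with $u,x\in\Sph$, and take the exact data of $x$. In \eqref{eq:g} we then have $g(0)=g'(0)=0$. Integrating twice gives
\[
f(u)\ge\sin^2\theta-\delta\theta^2/2\ge\theta^2/3\ge\dist(z,\tilde z)^2/(3p).
\]
On the other hand, $S_\ell$ is the absolute value of the stack of $\sqrt{\beta M_\ell}I$, $\tilde Z_\ell$ and $Z_\ell$. The matrix $P_\ell$ is obtained by replacing $Z_\ell$ with $O_\ell\tilde Z_\ell$. By \eqref{eq:AY}, $f(u)\le4\beta_0\dist_P(z,\tilde z)^2/m$. This proves the claim for vectors of norm $\sqrt p$.

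For such vectors and $s,t\ge0$, each of the two distances satisfies $d(sz,t\tilde z)^2=(s-t)^2p+st\,d(z,\tilde z)^2$. Since $m\le p$, the general case follows.
\end{proof}

\subsection{Recovery from noisy transformed copies}
In multi-reference alignment one observes
\[
y_j=g_jz+\sigma\xi_j,\qquad j=1,\dots,J .
\]
The $\xi_j$ are independent standard Gaussians in $V$, and $\sigma$ is known. The unknown elements $g_j\in\cG$ may be arbitrary, provided they are independent of the noise. As $\|z\|_2^2=p$, the signal-to-noise ratio per coordinate is $\sigma^{-2}$. Let $Y_{j\ell}$ be the blocks of $y_j$, and let $\widehat G_\ell$ be the positive part of
\[
\frac1J\sum_jY_{j\ell}^*Y_{j\ell}-\sigma^2\nu_\ell I .
\]

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, fix $\cL$ in $\cE$ and $z=Ux$ with $x\in\Sph$. Let $0<\epsilon<1$ and $J\ge C(\sigma^2+\sigma^4)/\epsilon^2$. With probability at least $0.9$, the iteration \eqref{eq:gd} from a uniform initial guess satisfies $\dist(u_k,x)\le\epsilon$ for all $k\ge C\log(n/\epsilon)$.
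\end{corollary}

\begin{proof}
Condition on the $g_j$. Write $Y_{j\ell}=X+\sigma\Xi$, where $X^*X=G_\ell$ and $\Xi$ is standard Gaussian. The error of this sample is
\[
\sigma(X^*\Xi+\Xi^*X)+\sigma^2(\Xi^*\Xi-\nu_\ell I).
\]
It is centered. We have $\E\|X^*\Xi\|_F^2=d_\ell R_\ell\|Z_\ell\|_F^2$, and $\E\|\Xi^*\Xi-\nu_\ell I\|_F^2\le4\nu_\ell R_\ell^2$ by \eqref{eq:wish} below. Taking the positive part does not increase the distance to $G_\ell$. Hence
\[
\E\eta^2\lesssim\frac1{Jm}\sum_\ell\Big(\sigma^2\frac{R_\ell}{M_\ell}\|Z_\ell\|_F^2+\sigma^4m_\ell\Big).
\]
Complete $x$ to a frame. Then $\|Z_\ell\|_F^2\le\|W_\ell\|_F^2\le6\nu_\ell R_\ell+2\|E_\ell\|_F^2$, and \eqref{eq:size} gives $\E\eta^2\lesssim(\sigma^2+\sigma^4)/J$. By Markov's inequality, $\eta\le c\epsilon$ with probability at least $0.95$, where $c$ can be made as small as needed by enlarging $C$. Apply Theorem \ref{thm:gd} with $\gamma=0.05$ and accuracy $\epsilon/2$.
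\end{proof}

For comparison, let the $g_j$ be Haar distributed and let $\sigma\to\infty$. Order $\sigma^4$ samples are necessary when the first moment does not determine the orbit \cite{APS}. For cyclic shifts without a prior, order $\sigma^6$ samples are necessary \cite{PWBRS}.

\appendix

\section{Auxiliary estimates for Section \ref{S:land}}

Let $A:\K^n\to V$ have independent standard Gaussian columns. Its range is uniformly distributed, so we may take $U=\sqrt p\,A(A^*A)^{-1/2}$. Another choice of $U$ only permutes the frames.

A single net of frames would lose a factor $\log(p/m)$. We use chaining instead, in the manner of Schechtman \cite{Sch}, with the Maurey--Pisier argument \cite{Pis} for the increments. Aubrun, Szarek and Werner \cite{ASW} also combine chaining with a cutoff on singular values that makes a Gram map Lipschitz.

\begin{lemma}\label{lem:chain}
Let $g:V^3\to\R$ be $L$-Lipschitz, and suppose $g(WO)=g(W)$ for all unitary $O\in\K^{3\times3}$. Fix a frame $F_0$ and $t\ge0$. With probability at least $1-2e^{-t^2}$,
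\[
\sup_F|g(AF)-g(AF_0)|\lesssim L(\sqrt n+t),
\]
where the supremum is over all frames.
\end{lemma}

\begin{proof}
The value $X_\Pi=g(AF)$ depends only on the projection $\Pi=FF^*$. Take two such projections $\Pi,\tilde\Pi$, with principal angles $\theta_i$. Rotating each principal vector of $\Pi$ at constant speed to the corresponding one of $\tilde\Pi$ gives a path of frames $F(s)$, $0\le s\le1$. It satisfies
\[
F(s)^*F'(s)=0,\qquad\|F'(s)\|=\max_i\theta_i\le\tfrac\pi2\|\Pi-\tilde\Pi\| .
\]
Thus $AF'(s)$ is independent of $AF(s)$. For smooth $g$ and $\lambda\in\R$, Jensen's inequality gives
\[
\E e^{\lambda(g(AF(1))-g(AF(0)))}\le\int_0^1\E e^{\lambda\ip{\nabla g(AF(s))}{AF'(s)}}\,ds\le e^{C\lambda^2L^2\|\Pi-\tilde\Pi\|^2}.
\]
This inequality does not use the invariance of $g$, so it extends to Lipschitz $g$ by mollification. Hence $X_\Pi$ has sub-Gaussian increments with parameter $CL\|\Pi-\tilde\Pi\|$.

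The projections form a set of diameter at most $1$, with covering numbers at most $(C/r)^{6n}$ at scale $r\le1$. By Dudley's tail bound \cite[Theorem 8.1.6]{Ver}, with probability at least $1-2e^{-t^2}$ the oscillation of $X_\Pi$ is at most $CL\big(\int_0^1\sqrt{6n\log(C/r)}\,dr+t\big)$. This is the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rip}]
Put $t=\sqrt{m/\beta^3}$, so that $t\ge\sqrt n\ge1$ and $Kt\le\sqrt m/\beta$. In this proof $Q$ ranges over traceless Hermitian matrices with $\|Q\|_F=1$. Define on $V^3$
\[
a(W)^2=\sum_\ell\|E_\ell\|_F^2,\qquad b(W)^2=\sum_\ell\|E_\ell-E_\ell^\circ\|_F^2,\qquad N_Q(W)^2=\sum_\ell\|\Gamma_\ell^\circ[Q]\|_F^2 .
\]
The map $W_\ell\mapsto E_\ell$ is $\sqrt2$-Lipschitz by \eqref{eq:AY}. Clipping is the metric projection onto a convex set, so $E_\ell^\circ$ and $E_\ell-E_\ell^\circ$ are $1$-Lipschitz functions of $E_\ell$. On that convex set, $E_\ell^\circ\mapsto\Gamma_\ell^\circ$ is $(2+2K)$-Lipschitz. Hence $a$, $b$ and $N_Q$ are $CK$-Lipschitz.

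\emph{Step 1: expectations.}
Let $W$ be standard Gaussian in $V^3$. If $X$ is a standard Gaussian $N_\ell\times R$ matrix over $\F_\ell$, the diagonal entries of $X^*X$ have mean $\nu_\ell$ and variance $2\nu_\ell$. The other entries are centered, with second moment $d_\ell\nu_\ell$. Thus
\begin{equation}\label{eq:wish}
\E\|X^*X-\nu_\ell I\|_F^2=\nu_\ell R\,(d_\ell(R-1)+2).
\end{equation}

If $\nu_\ell<R_\ell$, then $\E\|E_\ell\|_F^2=3m_\ell$. If $\nu_\ell\ge R_\ell$, then $\|E_\ell\|_F^2\le\|W_\ell^*W_\ell-\nu_\ell I\|_F^2/\nu_\ell$, whose mean is $O(R_\ell^2)=O(m_\ell)$ by \eqref{eq:wish}. In both cases $\E\|E_\ell\|_F^2\lesssim m_\ell$. So $\E a^2\le C_0^2m$ for an absolute constant $C_0$. Gaussian concentration and $m_\ell\ge1$ also give $\E\|E_\ell\|_F^8\lesssim m_\ell^4$.

Let $\Gamma_\ell=M_\ell^{-1/2}(W_\ell^*W_\ell-w_\ell^2I)$ be the untruncated matrix, and let $\lambda_i$ be the eigenvalues of $Q$. By unitary invariance and $\sum\lambda_i=0$, the matrix $\Gamma_\ell[Q]$ has the law of
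\[
M_\ell^{-1/2}\sum_{i=1}^3\lambda_i(X_i^*X_i-\nu_\ell I),
\]
where the $X_i$ are independent standard Gaussian $N_\ell\times R_\ell$ matrices. By \eqref{eq:wish}, $\sum_\ell\E\|\Gamma_\ell[Q]\|_F^2=\kappa$.

The eigenvalues of $E_\ell$ lie in $[-\sqrt{M_\ell},\|W_\ell\|]$. So clipping has no effect unless $r_\ell:=\|W_\ell\|/\sqrt{M_\ell}$ exceeds $K$, and
\[
\|E_\ell-E_\ell^\circ\|_F+\|\Gamma_\ell-\Gamma_\ell^\circ\|_F\lesssim(1+r_\ell)\,\|E_\ell\|_F\,\mathbf 1_{\{r_\ell>K\}} .
\]
The usual bound on the norm of a Gaussian matrix, applied to the $d_\ell$ real components of $W_\ell$, gives $\mathbb P(r_\ell>s)\le Ce^{-cs^2}$ for all $s\ge0$. By H\"older's inequality the right side above has second moment at most $Cm_\ell e^{-cK^2}\lesssim m_\ell/\beta^2$. Summing over $\ell$ and using the triangle inequality in $L^2$, we find
\[
(\E b^2)^{1/2}\lesssim\sqrt m/\beta,\qquad\big|(\E N_Q^2)^{1/2}-\sqrt\kappa\big|\lesssim\sqrt m/\beta .
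\]

\emph{Step 2: one frame.}
A nonnegative $L$-Lipschitz function of a standard Gaussian is within $CLt$ of its $L^2$ norm with probability at least $1-2e^{-t^2}$. Apply this to $a$, to $b$, and to $N_Q$ for $Q$ in a $\frac14$-net. The net has bounded size, since the $Q$ form a sphere in a space of dimension at most $8$. The supremum of the quadratic form $|N_Q^2-\kappa\|Q\|_F^2|$ over that sphere is at most twice its maximum over the net. So the function
\[
g(W)=\big(a(W)-C_0\sqrt m\big)_++b(W)+\sup_Q\big|N_Q(W)-\sqrt\kappa\big|
\]
satisfies $g(AF_0)\lesssim\sqrt m/\beta$ for a fixed frame $F_0$, with probability at least $1-Ce^{-t^2}$.

\emph{Step 3: all frames.}
Replacing $W$ by $WO$ conjugates $E_\ell$, $E_\ell^\circ$ and $\Gamma_\ell^\circ$ by $O\otimes I$. This leaves $a$ and $b$ unchanged and replaces $N_Q$ by $N_{OQO^*}$. Thus $g$ is invariant and $CK$-Lipschitz. Lemma \ref{lem:chain} gives $\sup_Fg(AF)\lesssim\sqrt m/\beta$ with probability at least $1-Ce^{-t^2}$.

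Finally, with probability at least $1-2e^{-t^2}$ all singular values of $A$ are within $C(\sqrt n+t)$ of $\sqrt p$. This is \cite[Theorem 4.6.1]{Ver}, whose net argument applies equally over $\C$. Then $\|A-U\|\lesssim t$, and
\[
\sup_Fg(UF)\le\sup_Fg(AF)+CKt\lesssim\sqrt m/\beta .
\]
This gives \eqref{eq:size} and $|N_Q^2-\kappa|\lesssim m/\beta$ for all $Q$. Polarization gives \eqref{eq:rip}.
\end{proof}

\end{document}
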